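# On Sensing Requirements for a Data-gathering Vehicle: An Elementary Proof for Light-tailed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a vehicle with drift that collects independent, identically distributed rewards, either in a planar Poisson field or on a directed lattice. Ma and Karaman showed that, for light-tailed rewards, a sensing range logarithmic in the mission length yields asymptotically the same reward per unit distance as an unlimited range. We give a short, self-contained proof that treats both settings at once. The only limit theorem it uses is the law of large numbers. The conclusion is also stronger: if the rewards are integrable and the optimal reward rate is finite, every sensing range that tends to infinity attains that rate, with convergence in mean. Finiteness under the tail condition of Ma and Karaman is proved by a direct count. The same count recovers their complementary result that, in two dimensions, a sublinear range is inadequate for their planner when the rewards are Pareto with index below two.

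## I. Introduction

Consider a fixed-wing aircraft that downloads data from sensors scattered on the ground. It cannot stop, so it must pass some sensors by, and it learns the value of a sensor only at close range. Its designer faces the following question: *How far must the vehicle see in order to do nearly as well as one that knows the whole field?*

Ma and Karaman [1] formalized this question as the maximum-reward motion problem. Their main theorem states that, for light-tailed rewards, a range of $c\log n$ suffices for a mission of length $n$. It appears as Theorem 4 of [1] for lattices and as Theorem 9 for the plane. In this paper, we prove both from first principles.

Our approach is to compare the vehicle with a second vehicle whose range $k$ is fixed. The second vehicle collects a sum of independent, identically distributed (i.i.d.) terms, at a nearly optimal rate if $k$ is large. Hence the first vehicle rarely falls much below the optimal rate. Its expected rate is at most optimal, so it cannot often be much above that rate either.

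### A. Related Work

*1) Maximum-reward Motion:* The closest work is [1] and its preliminary lattice version [2]. We know of no other proof of the theorem. The lattice proof in [1] handles bounded rewards by a consequence of Talagrand's concentration inequality [3] and a union bound. It passes to unbounded rewards through a truncation estimate from the theory of greedy lattice animals [4], [5]. The planar theorem is stated there without a separate proof.

*2) Last-passage Percolation:* Finiteness of the optimal rate under the tail condition below is due to Martin [4], [5]. See Cator and Pimentel [6] for the Poisson case. We reprove it, borrowing Martin's decomposition of the rewards into level sets. Baslingker, Spivak and Virág [7] recently found the exact finiteness criterion for nonnegative rewards. Hambly and Martin [8] found the scaling for heavy tails.

*3) Subadditivity and Increasing Subsequences:* Comparison with independent blocks of fixed length goes back to Hammersley and Welsh [9]. Passing from a one-sided bound to convergence in mean is the device behind Scheffé's lemma. Counting increasing subsequences in expectation is classical [10], [11]. So is bounding a maximum by a sum and applying Jensen's inequality, a multiscale form of which is used in [7].

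### B. Contributions

Our contribution is to show that these elementary devices suffice for the whole theorem. In particular, we find:

- No concentration inequality, truncation, shape function or subadditive ergodic theorem is needed. See Table I.
- For integrable rewards with a finite optimal rate, the range $c\log n$ can be replaced by any range that tends to infinity.
- The count that gives finiteness also settles the two-dimensional Pareto case with index in $(0,2)$.

We do not revisit the agility and computation results of [1].

**Table I. Comparison of the proofs for light-tailed rewards**

| Step | In [1] | Here |
|---|---|---|
| The optimal rate is finite | Cited shape theorems and growth bounds | A count and Jensen's inequality |
| The expected rate converges | Fekete's lemma | Follows from the next step |
| The collected rate converges | Talagrand's inequality and a union bound | Law of large numbers |
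| Unbounded rewards | Lattice-animal truncation estimate | No separate step |

### C. Organization

Section II defines the two problems, and Section III gives two lemmas. Section IV states the results, which Section V discusses. The complete proof of the main theorem occupies Appendices A–D.

## II. Problem Formulation

In both problems, the targets carry i.i.d. real rewards, independent of their locations. We write $r$ for a generic reward and $F$ for its distribution function.

### A. Problem 1: Motion in a Poisson Target Field

**Dynamics:** The vehicle obeys $\dot x_1=v$ and $|\dot x_2|\le w$, with $v,w>0$. Its agility is $\alpha=w/v$. The *level* of a point is its coordinate $x_1$. We set $d=2$.

**Targets:** The targets form a Poisson process of intensity $\lambda>0$ in $\mathbb R^2$.

### B. Problem 2: Motion on a State Lattice

**Dynamics:** The vehicle moves on $\{0,1,2,\dots\}^d$, where $d\ge2$, by increasing one coordinate by one at each step. The *level* of a vertex is the sum of its coordinates.

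**Targets:** Every vertex is a target. All lengths and ranges in this problem are integers.

### C. The Iterative Motion Planning Algorithm

A feasible path from level $a$ to level $a+t$ has *length* $t$. It collects the rewards of the targets it visits at levels in $(a,a+t]$. Let $T(t)$ be the largest reward of a path of length $t$ from the origin. When $\mathbb E|r|<\infty$, define the *optimal rate*

$$
R^*:=\sup_{t>0}\frac{\mathbb E\,T(t)}{t}\in(-\infty,\infty]. \tag{1}
$$

With sensing range $m$, the algorithm of [1] divides a mission of length $n$ into $\lceil n/m\rceil$ *legs*. Each leg has length $m$, except that the last may be shorter. On each leg, the vehicle follows a best path from its current position. Ties are broken by any measurable rule that does not look beyond the final level of the leg. We denote the total reward by $T_{\rm iter}(n;m)$, and put

$$
R_{\rm iter}(n;m):=T_{\rm iter}(n;m)/n .
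$$

## III. Preliminaries: Legs and Chains

The first lemma records three immediate properties of the model.

**Lemma 1.** *In both problems:*

*(a) $T_{\rm iter}(n;m)\le T(n)$.*

*(b) The rewards of the legs are independent, and the reward of a leg of length $t$ is distributed as $T(t)$.*

*(c) If $\mathbb E|r|<\infty$, then $\sup_{t\le k}\mathbb E|T(t)|<\infty$ for every $k$.*

The proof is in Appendix A.

Next, let $N_s(t)$ be the largest number of rewards exceeding $s$ that one path of length $t$ from the origin can collect. Put $\kappa=\sqrt{2\alpha\lambda}$ in Problem 1 and $\kappa=2$ in Problem 2.

**Lemma 2.** *In both problems, with $x=\kappa t\,(1-F(s))^{1/d}$,*

$$
\mathbb E\,N_s(t)\le\frac{\min\{d\cdot x,\;x^d\}}{\ln 2}.
$$

The proof is in Appendix B. The bound $x^d$ is needed only for Pareto rewards.

## IV. Analysis

### A. Mean Reward with Unlimited Sensing Range

The tail condition used in [1] is

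$$
I:=\int_0^\infty(1-F(s))^{1/d}\,ds<\infty. \tag{2}
$$

Every distribution with an exponentially bounded tail satisfies it. For nonnegative rewards, which is how [1] formulates the problem, (2) implies $\mathbb E|r|<\infty$. We also allow integrable rewards of either sign.

**Theorem 1** (Finiteness of the optimal rate; cf. [5], [6]). *In both problems, if $\mathbb E|r|<\infty$ and (2) holds, then $R^*\le d\kappa I/\ln2<\infty$.*

The proof is in Appendix C.

### B. Sensing Requirements

*1) Light-tailed reward distributions:* The following is the main theorem.

**Theorem 2** (Sensing range for light-tailed rewards). *In either problem, suppose that $\mathbb E|r|<\infty$. Suppose also that (2) holds, or merely that $R^*<\infty$. Then*

$$
\lim_{m\to\infty}\ \sup_{n\ge m}\ \mathbb E\,\big|R_{\rm iter}(n;m)-R^*\big|=0. \tag{3}
$$

*In particular, if $m(n)\le n$ and $m(n)\to\infty$, then for every $\delta>0$,*

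$$
\lim_{n\to\infty}\mathbb P\big(\,|R_{\rm iter}(n;m(n))-R^*|\ge\delta\,\big)=0. \tag{4}
$$

The proof is in Appendix D. Taking $n=m$ in (3) shows that $\mathbb E\,T(n)/n\to R^*$, so $R^*$ is the limiting mean reward of [1]. Taking $m(n)=c\log n$ in (4), rounded on the lattice, gives Theorems 4 and 9 of [1]. Every $c>0$ works, regardless of $\delta$.

**Remark 1.** In Theorem 9 of [1], the light-tail hypothesis appears in the heading rather than in the statement. It cannot simply be dropped, because (4) fails when $R^*=\infty$.

*2) Heavy-tailed reward distributions:* The scale of the rewards plays no role in the next result, so we normalize it to one.

**Theorem 3** (Sensing range for Pareto rewards). *In either problem, let $d=2$ and let $1-F(s)=s^{-\gamma}$ for $s\ge1$, where $0<\gamma<2$. If $m(n)/n\to0$, then, with the convention $0/0=0$,*

$$
\frac{T_{\rm iter}(n;m(n))}{T(n)}\to0\quad\text{in probability.} \tag{5}
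$$

*In Problem 1, if moreover $\gamma>1$, then there is a constant $c\in(0,\infty)$ such that*

$$
\frac{\mathbb E\,T(n)/n-\mathbb E\,R_{\rm iter}(n;m(n))}{n^{2/\gamma-1}}\to c. \tag{6}
$$

The proof is in Appendix E.

**Remark 2.** Statement (5) is Theorem 5 of [1]. The formulation there, on a suitable probability space, follows by Skorokhod's representation. Statement (6) is a corrected form of Theorem 10 of [1]. That theorem is printed with the difference reversed, and it allows $\gamma\le1$, where both expectations are infinite.

## V. Discussion

*a) On the logarithm:* The simulations in [1] stop at the first poor leg. They therefore test whether *every* leg is nearly optimal, which is more than (4) asks. For nonnegative rewards with $R^*<\infty$, our comparison gives this too, with a logarithmic range.

Let $0<\delta<R^*$ and $a=R^*-\delta/2$, and choose $k$ with $\mathbb E\,T(k)>ak$. Since $(1-\mathbb E e^{-\theta T(k)})/\theta\to\mathbb E\,T(k)$ as $\theta\downarrow0$, some $\theta>0$ satisfies $\mathbb E e^{-\theta T(k)}\le e^{-\theta ak}$. By Lemma 1, $T(m)$ is at least a sum of $\lfloor m/k\rfloor$ independent copies of $T(k)$. Markov's inequality then gives

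$$
\mathbb P\big(T(m)<(R^*-\delta)m\big)\le e^{\theta(R^*-\delta)m-\theta a(m-k)}=e^{\theta ak-\theta\delta m/2}.
$$

For $m\ge 4\ln n/(\theta\delta)$, this is $O(n^{-2})$. So, with probability tending to one, every full leg has rate at least $R^*-\delta$.

*b) On endpoint conventions:* The lattice formulas of [1] also count the initial vertex of a path. Read literally, they count each junction between legs twice. Under (2) and $\mathbb E|r|<\infty$, this does not affect the theorem.

Indeed, the reward $J$ at the end of an optimal path of length $m$ satisfies

$$
J\ge T(m)-T(m-1),\qquad \mathbb E\,J^+\le\big((m+1)^{d-1}\,\mathbb E(r^+)^d\big)^{1/d},
$$

because level $m$ has at most $(m+1)^{d-1}$ vertices. Also $\mathbb E(r^+)^d\le dI^d$, because $s(1-F(s))^{1/d}\le I$. Together with (3), these bounds give $\mathbb E|J|=o(m)$. The origin and the at most $n/m$ junctions thus change the rate by $o(1)$ in mean. Measuring length in vertices instead of steps changes it by a factor tending to one.

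## VI. Conclusion

For integrable rewards with a finite optimal rate, the iterative planner attains that rate as soon as its sensing range diverges. This follows from the law of large numbers, applied to a planner with a fixed range. A count of chains shows that the tail condition of Ma and Karaman makes the rate finite, which completes an elementary proof of their theorem on the lattice and in the plane.

## Appendix A: Proof for Lemma 1

(a) The legs together form a feasible path of length $n$.

(b) Each leg starts at a deterministic level. Its starting point and all earlier leg rewards are determined by the field up to that level. The field beyond that level is independent of this information, and its law ahead of the vehicle is the same from every starting point.

(c) For $t\le k$, the quantity $|T(t)|$ is at most the sum of the absolute rewards of all targets reachable within length $k$. The number of these targets has finite mean. ∎

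## Appendix B: Proof for Lemma 2

Put $p=1-F(s)$. Call a set of targets a *chain* if all its rewards exceed $s$ and one path of length $t$ from the origin collects them all. The empty set is a chain. We claim that the expected number of chains of size $j$ is at most $(x^j/j!)^d$.

*On the lattice,* we may assume $j\le t$. Along a chain, each of the $d$ coordinates forms a nondecreasing sequence in $\{0,\dots,t\}$. There are $\binom{t+j}{j}\le(2t)^j/j!$ such sequences. Any $j$ distinct vertices all have rewards above $s$ with probability $p^j$, which gives the claim.

*In the plane,* use the coordinates $\alpha x_1\pm x_2$. Along a feasible path, both are nondecreasing and lie in $[0,2\alpha t]$. In these coordinates, the targets with rewards above $s$ are Poisson with intensity $\mu=\lambda p/(2\alpha)$. The expected number of $j$-tuples of distinct Poisson points in a given subset of $(\mathbb R^2)^j$ is $\mu^j$ times its volume [12, Ch. 4]. For tuples increasing in both coordinates, this equals

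$$
\mu^j\Big(\frac{(2\alpha t)^j}{j!}\Big)^2=\Big(\frac{x^j}{j!}\Big)^2,
$$

as claimed.

Every subset of a chain is a chain, so there are at least $2^{N_s(t)}$ chains. By Jensen's inequality,

$$
2^{\mathbb E N_s(t)}\le\mathbb E\,2^{N_s(t)}\le\sum_{j\ge0}\Big(\frac{x^j}{j!}\Big)^d\le\min\big\{(e^{x})^d,\;e^{x^d}\big\}.
$$

Taking logarithms completes the proof. ∎

## Appendix C: Proof for Theorem 1

Every reward satisfies $r\le\int_0^\infty\mathbf 1\{r>s\}\,ds$. Summing along an optimal path gives

$$
T(t)\le\int_0^\infty N_s(t)\,ds. \tag{7}
$$

By Lemma 2, $\mathbb E\,T(t)\le d\kappa It/\ln2$ for every $t$. ∎

## Appendix D: Proof for Theorem 2

By Theorem 1, $R^*$ is finite under either hypothesis. Put $\Delta(t)=\mathbb E|T(t)-tR^*|$.

*One leg.* Fix a range $k$. By Lemma 1(b) and (c), $T_{\rm iter}(t;k)$ is a sum of $\lfloor t/k\rfloor$ independent copies of $T(k)$, plus a remainder that is bounded in $L^1$. The law of large numbers says that averages of i.i.d. integrable variables converge in $L^1$ to their mean. Hence $R_{\rm iter}(t;k)\to\mathbb E\,T(k)/k$ in $L^1$ as $t\to\infty$.

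The variable $Y=R^*-T(t)/t$ has nonnegative mean by (1), so $\mathbb E|Y|=2\mathbb E Y^+-\mathbb E Y\le2\mathbb E Y^+$. Lemma 1(a) now gives

$$
\frac{\Delta(t)}{t}\le2\,\mathbb E\big(R^*-R_{\rm iter}(t;k)\big)^+\ \xrightarrow[t\to\infty]{}\ 2\Big(R^*-\frac{\mathbb E\,T(k)}{k}\Big).
$$

By (1), the right side can be made arbitrarily small by the choice of $k$. Thus $\Delta(t)=o(t)$.

*The whole mission.* For $n\ge m$, there are at most $2n/m$ legs. Their lengths $t_i\le m$ sum to $n$. By Lemma 1(b) and the triangle inequality,

$$
\mathbb E\,|R_{\rm iter}(n;m)-R^*|\le\frac1n\sum_i\Delta(t_i)\le\frac2m\,\sup_{t\le m}\Delta(t).
$$

The right side does not depend on $n$. It tends to zero because $\Delta(t)=o(t)$ and, by Lemma 1(c), $\Delta$ is bounded on bounded sets. This proves (3), and Markov's inequality gives (4). ∎

## Appendix E: Proof for Theorem 3

Write $m=m(n)$, and let $C$ denote constants that depend only on the model.

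*Upper bound.* First let $1<\gamma<2$. By (7), Lemma 2 and the substitution $s=t^{2/\gamma}u$,

$$
\mathbb E\,T(t)\le C\,t^{2/\gamma}\int_0^\infty\min\{u^{-\gamma/2},u^{-\gamma}\}\,du\le C\,t^{2/\gamma}. \tag{8}
$$

For general $\gamma\in(0,2)$, choose $q\le1$ with $\gamma/2<q<\gamma$, taking $q=1$ if $\gamma>1$. Put $\beta=2q/\gamma>1$. The rewards $r^q$ are Pareto with index $\gamma/q\in(1,2)$, and $(\sum a_i)^q\le\sum a_i^q$ for $a_i\ge0$. Applying (8) to these rewards gives $\mathbb E[T(t)^q]\le Ct^\beta$. Summing over the legs,

$$
\mathbb E\bigg[\Big(\frac{T_{\rm iter}(n;m)}{n^{2/\gamma}}\Big)^q\bigg]\le\frac{C}{n^\beta}\sum_it_i^\beta\le C\Big(\frac mn\Big)^{\beta-1}\to0. \tag{9}
$$

*Lower bound.* The optimum $T(n)$ is at least the largest reachable reward. On the lattice there are at least $n^2/2$ reachable targets. In the plane their number is Poisson with mean $\alpha\lambda n^2$. Let $b=1/2$ or $b=\alpha\lambda$, respectively. For fixed $\varepsilon>0$ and large $n$,

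$$
\mathbb P\big(T(n)\le\varepsilon n^{2/\gamma}\big)\le\exp(-b\varepsilon^{-\gamma}).
$$

By (9), it follows that $\limsup_n\mathbb P\big(T_{\rm iter}(n;m)>\eta\,T(n)\big)\le\exp(-b\varepsilon^{-\gamma})$ for every $\eta>0$. Letting $\varepsilon\downarrow0$ proves (5).

*The expected gap.* In Problem 1, the location–reward pairs $(z,r)$ form a Poisson process of intensity $\lambda\gamma r^{-\gamma-1}\,dz\,dr$ on $\{r\ge1\}$. The map $(z,r)\mapsto(z/n,\,r/n^{2/\gamma})$ preserves feasibility of paths. It produces the same intensity on the set $\{r\ge n^{-2/\gamma}\}$, which grows with $n$. Adding targets with positive rewards cannot lower the optimum, so $\mathbb E\,T(n)/n^{2/\gamma}$ is nondecreasing in $n$.

For $\gamma>1$, this quantity is positive and bounded by (8), so it converges to some $c\in(0,\infty)$. Subtracting (9) with $q=1$ gives (6). ∎
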